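\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\one}{\mathbf{1}}

\title{The Least Balanced Strongly Playable RPS Games\\ with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(m,n)$-RPS is a version of Rock-Paper-Scissors with $m$ players and $n$ objects. It is strongly playable if each of its Nash equilibria uses every object. Maimon asked which strongly playable game is the most imbalanced. For three objects and every $m\ge3$, we find a strongly playable game whose uniform expected payoffs majorize those of every other one. For $m\ge100$ and $3\le n\le 2+\ln m$, we determine all strongly playable games that maximize the variance of these payoffs. They are \emph{chains}, and they differ from the transitive game on only $n-1$ multisets. For large $m$ and $2+\ln m<n\le m/(3\ln m)$, with $\ln m$ and $\ln(m/n)$ bounded away from the integers, we again determine all maximizers, which are now \emph{wheels}. For all $m\ge8$ and $n\ge5$, we find the loss of variance caused by strong playability up to a factor depending on $m$. Finally, for fixed $n\ge3$ and large $m$, no strongly playable game maximizes both the variance imbalance and the ties imbalance.
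\end{abstract}

\tableofcontents

\section{Introduction: Scores, Chains and Wheels}

The least balanced way to design a game of Rock-Paper-Scissors is to rank the objects and let the best object on the table win. In this \emph{transitive game}, everyone plays the top object. Maimon \cite{M1,M2} asked how imbalanced a game can remain if every Nash equilibrium is required to use every object. He treated two players in \cite{M1}, and posed the question for $m$ players and $n$ objects in \cite{M2}.

The closest earlier result is the three-object game of \cite{M2}. It is strongly playable, its best object loses in $2^m-2$ of the outcomes in which it appears, and its uniform expected payoffs approach those of the transitive game as $m\to\infty$. Its blow-ups, which have an odd number of objects, are shown there to be strongly playable for $m<50$, subject to a conjecture. Maimon notes that this construction need not be optimal for any given $m$. For two players, the equilibrium is unique and uses an odd number of objects, by work of Fisher and Ryan \cite{FR} and of Laffond, Laslier and Le Breton \cite{LLL}. The opposite extreme of perfectly fair multiplayer rules was studied by Aten \cite{Aten}.

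We answer the question exactly for three objects and any number of players (Theorem \ref{three}). For $m\ge5$, the number $2^m-2$ can be lowered to $m^2$ and no further. For more objects, we find all maximizers of the variance imbalance when $m\ge\max(100,e^{n-2})$ (Theorem \ref{chain}). Beyond the threshold $n=2+\ln m$ the optimal games change shape. We classify them for large $m$ and $n\le m/(3\ln m)$, apart from borderline values of the parameters (Theorem \ref{wheel}). Strongly playable games exist for every $m\ge8$ and $n\ge5$, whether $n$ is even or odd, and in this whole range we find the order in $n$ of the unavoidable loss of variance (Theorem \ref{alln}).

A guiding thesis of \cite{M1,M2} is that different forms of imbalance should select the same extreme game. For fixed $n\ge3$ and $m\to\infty$, we show that our games are asymptotically optimal for both of Maimon's equilibrium-based imbalances, but that exact agreement fails (Theorem \ref{forms}).

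The main difficulty is that strong playability concerns all equilibria, including asymmetric ones. For the constructions, we find in any equilibrium that omits an object a single player whose incentives bound the play of everyone else. For the matching bounds, we build equilibria in which several players always choose the best object, so that only a small part of the rule matters.

\subsubsection*{Games and Shares}

We use the model of \cite{M2}. An \emph{$(m,n)$-RPS} is a rule that selects one winning object from each multiset of size $m$ drawn from $n$ objects. The players choose simultaneously. If $m'$ of them chose the winning object, they each receive $(m-m')/m'$, and the others receive $-1$. After a positive affine change of payoffs, each winner receives the \emph{share} $1/m'$ and each loser receives $0$. We always work with shares. Multisets are written as monomials, such as $R^{m-2}PS$. An \emph{outcome} is an ordered $m$-tuple of objects, and the \emph{weight} of a multiset is the number of outcomes that produce it.

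In a profile of independent mixed strategies, let $x_i(o)$ be the probability that player $i$ chooses $o$. Let $u_i(o)$ be the expected share of $i$ from choosing $o$, and let $v_i$ be the expected share of $i$, so that $\sum_i v_i=1$. Player $i$ \emph{uses} $o$ if $x_i(o)>0$, and the profile \emph{omits} $o$ if nobody uses it. Every finite game has a Nash equilibrium, and every finite symmetric game has a symmetric one \cite{Nash}.

\subsection{Playability and Forms of Imbalance}

\begin{defi}[Strongly Playable \cite{M2}]
A game is strongly playable if none of its Nash equilibria omits an object.
\end{defi}

\begin{defi}[Scores and Upsets]
The \emph{score} of an object is the number of outcomes that it wins. List the objects as $o_1,\dots,o_n$, with scores $w_1\ge\dots\ge w_n$. The \emph{upset number} $D_k$ counts the outcomes that contain one of $o_1,\dots,o_k$ but are won by a later object.
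\end{defi}

As in Landau's count for tournaments \cite{Landau},
\begin{equation}\label{partial}
w_1+\dots+w_k=n^m-(n-k)^m-D_k .
\end{equation}
One vector \emph{majorizes} another with the same sum if, for every $k$, its $k$ largest entries have at least as large a sum \cite{MOA}. By \eqref{partial}, the scores of a game $G^*$ majorize those of $G$ exactly when $D_k^*\le D_k$ for all $k$. The transitive game has every $D_k=0$. Summation by parts gives
\begin{equation}\label{abel}
\sum_k (w_k^*)^2-\sum_k w_k^2=\sum_{k<n}(D_k-D_k^*)(s_k-s_{k+1}),\qquad s_k=w_k+w_k^* .
\end{equation}

The \emph{uniform expected payoff} of $o_k$ is its payoff, on the original scale, against opponents who choose uniformly at random. It equals $w_k/n^{m-1}-1$. We use the following imbalances from \cite{M2}.

\begin{defi}[Forms of Imbalance]\leavevmode
\begin{enumerate}
\item The variance imbalance $UI_v$ is the variance of the uniform expected payoffs. It equals $n^{1-2m}\sum_k w_k^2-1$.
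\item For $0<\alpha<1$, the Theil imbalance $UI_{t_\alpha}$ is $\frac1n\sum_k F_k\ln F_k$. Here the $F_k$ are the uniform expected payoffs, assumed not all equal, after the positive affine change that gives them mean $1$ and minimum $\alpha$.
\item The ties imbalance $N_t$ is the minimum of $\sum_o x(o)^m$ over symmetric equilibria $x$.
\item The Nash entropy $N_e$ is the maximum, over all equilibria, of the sum of the entropies of the players' strategies.
\end{enumerate}
Larger values of the first three, and smaller values of $N_e$, mean more imbalance.
\end{defi}

\subsection{Constructions of Chains and Wheels}

Our games have an object $R$ that almost never loses. The other objects form the set $V=\{1,\dots,N\}$, where $N=n-1$.

\begin{defi}[Chains and Wheels]\label{cw}
A \emph{chain} has the arcs $j\to j+1$ for $1\le j<N$, and the set of \emph{spokes} $A=\{1\}$. A \emph{wheel} has $N\ge4$, the same arcs together with $N\to1$, and any nonempty set of spokes $A\subseteq V$. Its labels are read modulo $N$. In both cases:
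\begin{itemize}
\item $j$ wins $R^{m-1}j$ if $j\in A$;
\item $j$ wins $R^{m-2}hj$ if $h\to j$;
\item $R$ wins every other multiset that contains it.
\end{itemize}
The rule on multisets without $R$ is arbitrary.
\end{defi}

\begin{defi}[Ranked Games]
Let $t(j)$ count the outcomes that contain $R$ and are won by $j$. A chain or wheel is \emph{ranked} if $V$ has a linear order, along which $t$ is non-increasing, such that each multiset without $R$ is won by its earliest member.
\end{defi}

In a ranked chain, object $1$ comes last and the rest of the order is free. In a ranked wheel, the spokes come before the other members of $V$. We can now state the main results.

\begin{thm}[Chains are Optimal]\label{chain}
Let $m\ge100$ and $3\le n\le2+\ln m$. Every chain is strongly playable. Every strongly playable $(m,n)$-RPS has
\[
D_1\ge m+(n-2)m(m-1),
\]
with equality exactly for chains. Up to renaming objects, the strongly playable games that maximize $UI_v$ are exactly the $(n-2)!$ ranked chains.
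\end{thm}

The logarithm has a simple explanation. In a symmetric equilibrium, about $\ln m$ players avoid $R$. An object that is not a spoke is worth playing only if its predecessor attracts about one player on average. There is therefore room for only about $\ln m$ such objects. Asymmetric equilibria impose a second restriction, which depends on the positions of the spokes.

\begin{defi}[Admissible]
For a chain or wheel, put $B=V\setminus A$ and $b=|B|$. For a wheel, let $d$ be the least positive odd integer such that $a$ and $a+d$ are both spokes for some $a$. If it exists, then $d\le N$. It is undefined for chains, and for wheels in which $N$ is even and all spokes have the same parity. The game is \emph{admissible} if
\[
b\le\ln m\qquad\text{and, when $d$ is defined,}\qquad b-\frac{d-1}{2}\le\ln\frac mn .
\]
\end{defi}

\begin{thm}[Wheels are Optimal]\label{wheel}
Fix $0<\varepsilon<1/2$, and let $m$ be sufficiently large in terms of $\varepsilon$. Suppose that $2+\ln m<n\le m/(3\ln m)$, and that $\ln m$ and $\ln(m/n)$ are at distance more than $\varepsilon$ from every integer. Put $p=\lfloor\ln m\rfloor$, $q=\lfloor\ln(m/n)\rfloor$ and
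\[
b^*=\begin{cases}
p&\text{if $n$ is odd and $n\le2p+1$, or $n$ is even and $n\le2q+2$},\\
q&\text{otherwise.}
\end{cases}
\]
Every admissible wheel is strongly playable, and there are admissible wheels with $b=b^*$. Every strongly playable $(m,n)$-RPS has
\[
D_1\ge(n-1)m^2-mb^*,
\]
with equality exactly for these wheels. The strongly playable games that maximize $UI_v$ are exactly the ranked admissible wheels with $b=b^*$.
\end{thm}

For $n\ge4$, we do not determine the exact maximizers outside the ranges of these two theorems. We also leave open whether, for $n\ge4$, one strongly playable game majorizes all the others.

\section{The Least Balanced $(m,3)$-RPS}

With three objects, write $P=1$ and $S=2$. The ranked chain is then easy to describe. Rock wins whenever it is played, except that paper wins $R^{m-1}P$ and scissors wins $R^{m-2}PS$. If there is no rock, scissors beats paper.

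\begin{thm}[Three Objects]\label{three}
Let $m\ge3$. Every strongly playable $(m,3)$-RPS satisfies
\[
D_1\ge\min(m^2,\,2^m-2),\qquad D_2\ge m,
\]
and some strongly playable game attains both bounds. Its uniform expected payoffs therefore majorize those of every strongly playable $(m,3)$-RPS. For $m\ge5$, this game is unique up to renaming objects, and it is the ranked chain.
\end{thm}

\begin{proof}
An equilibrium of the game restricted to $o_1,o_2$ cannot be an equilibrium of the full game, so some player gains by switching to $o_3$. Hence $o_3$ wins a multiset containing another object, and $D_2\ge m$.

Put $R=o_1$. Since $R^m$ is not an equilibrium, some $j\ne R$ wins $R^{m-1}j$. If $j$ wins $R^{m-s}j^s$ for all $1\le s\le m-1$, then $D_1\ge2^m-2$. Otherwise, let $s\le m-2$ be such that $j$ wins $R^{m-1}j,\dots,R^{m-s}j^s$ but loses $R^{m-s-1}j^{s+1}$.

The profile $R^{m-s}j^s$ is not an equilibrium. Nobody gains by switching between $R$ and $j$, and if $s=1$ the player on $j$ cannot gain at all. So a switch to the third object is profitable, and it produces a multiset containing all three objects. Such a multiset has weight at least $m(m-1)$. Thus $D_1\ge m+m(m-1)=m^2$.

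Suppose $m\ge5$, so that $m^2<2^m-2$. Equality for $D_1$ forces $s=1$, and forces the two multisets just found to be the only ones that $R$ loses. So the game is a chain. Equality for $D_2$ then forces $o_3=j$, and $j$ wins only $R^{m-1}j$ and $j^m$. So the chain is ranked. Conversely, the ranked chain has scores
\[
(3^m-2^m-m^2,\quad 2^m-1+m^2-m,\quad m+1),
\]
which attain both bounds. It is strongly playable by Theorem \ref{suff} below.

For $m=3,4$ we modify the game of \cite{M2}. Let $R$ win $R^m$ and all multisets containing both $R$ and $S$. Let $S$ win $S^m$ and $P^{m-1}S$, and let $P$ win everything else. The scores, shown in Table \ref{tab}, attain both bounds.

If an equilibrium of this game omits $S$, then $P$ is strictly better than $R$. So everyone plays $P$, and switching to $S$ is profitable. If it omits $P$, then likewise everyone plays $R$, and switching to $P$ is profitable. If it omits $R$, then $S$ wins alone against $P^{m-1}$, and $R$ wins alone against anything else that can occur. Hence every $v_i\ge1/2$, which contradicts $\sum_i v_i=1$.
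\end{proof}

\begin{table}[h]
\centering
\caption{Scores of $(m,3)$-RPS games}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Transitive & Theorem \ref{three} & Game of \cite{M2}\\
\midrule
$m=3$ & $(19,7,1)$ & $(13,10,4)$ & $(13,7,7)$\\
$m=4$ & $(65,15,1)$ & $(51,25,5)$ & $(51,15,15)$\\
$m=5$ & $(211,31,1)$ & $(186,51,6)$ & $(181,31,31)$\\
$m=10$ & $(58025,1023,1)$ & $(57925,1113,11)$ & $(57003,1023,1023)$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Strong Playability Theorem for Chains and Wheels}\label{secsuff}

The following theorem holds whatever the rule is on multisets without $R$.

\begin{thm}[Admissible Games are Strongly Playable]\label{suff}
If $m\ge15$ and $3\le n\le m$, every admissible chain or wheel is strongly playable. If $n=3$ and $m\ge5$, every chain is strongly playable.
\end{thm}

We begin with two lemmas that apply to every chain or wheel with $m\ge5$. Say that a player \emph{leaves} if they choose an object of $V$. For player $i$, put $r_i=x_i(R)$, and define:
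\begin{itemize}
\item $a_i$, the probability that no opponent leaves;
\item $c_i(j)$, the probability that exactly one opponent leaves, and chooses $j$;
\item $E_i$, the probability that all opponents leave.
\end{itemize}
In a chain, set $c_i(0)=0$. Let $E_i(j)$ be the contribution to $u_i(j)$ from the event that all opponents leave. Then, for $j\in V$,
\begin{equation}\label{share}
u_i(j)=\one_A(j)\,a_i+c_i(j-1)+E_i(j),\qquad 0\le E_i(j)\le E_i\le u_i(R).
\end{equation}

\begin{lem}[Positive Shares]\label{positive}
In an equilibrium that omits an object, $v_l>E_l$ for every player $l$. Consequently,
\begin{equation}\label{support}
l\text{ uses }j\in V\quad\Longrightarrow\quad \one_A(j)\,a_l+c_l(j-1)>0 .
\end{equation}
\end{lem}

\begin{proof}
Otherwise $v_l=u_l(R)=E_l$ for some $l$. If $0<E_l<1$, then with positive probability exactly one opponent chooses $R$. In that event $R$ gives $l$ the share $1/2$, so $u_l(R)>E_l$. If $E_l=1$, then $v_l=1$, although each opponent can secure $1/2$ by choosing $R$. We conclude that $v_l=0$.

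Call two objects \emph{adjacent} if an arc joins them. A player facing $R^{m-2}j$, with $j\in V$, can win with $j+1$, or with $R$ if $j=N$ in a chain. A player facing anything else can win with $R$, unless exactly two opponents leave and their objects are adjacent. A player with equilibrium share zero must therefore face this last situation with probability one. By independence, two opponents $l_1,l_2$ of $l$ always leave, and the other opponents never do.

Suppose $r_l=0$. Then three players always leave, so $R$ always wins and $v_{l_1}=v_{l_2}=0$. The previous paragraph now applies to all three players, so their objects are pairwise adjacent. This is impossible in a path, or in a cycle of length at least four.

Suppose $r_l>0$. Then each of $l_1,l_2$ sometimes faces only one leaver, so both have positive equilibrium shares. Hence each object used by one of them has a predecessor used by the other. This is impossible in a chain. In a wheel it implies that all of $V$ is used. As $R$ is also used, this is again a contradiction.

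Finally, \eqref{support} follows from \eqref{share}.
\end{proof}

\begin{lem}[One Player Bounds the Others]\label{pivot}
An equilibrium that omits an object omits an object of $V$, and in a chain it omits $N$. Moreover, there are a player $i$ with $a_i>0$ and a spoke $j_0$ such that $v_i=a_i+E_i(j_0)$. For $l\ne i$, put
\[
y_l=\frac{1-r_l}{r_l},\qquad z_j=\sum_{l\ne i}\frac{x_l(j)}{r_l}.
\]
Then the product of any $s\ge3$ of the numbers $y_l$ is at most $\bigl((m-3)/\binom s3\bigr)^{s/3}$. For every arc $j\to j+1$,
\begin{equation}\label{zbound}
z_j\le\one_B(j+1)+\frac{E_i(j_0)-E_i(j+1)}{a_i}.
\end{equation}
\end{lem}

\begin{proof}
Since $R^m$ is not an equilibrium, some object of $V$ is used. By \eqref{support}, so is $R$. Thus the omitted object lies in $V$. In a chain, \eqref{support} shows that the used objects of $V$ form an initial segment, so $N$ is omitted.

In either game, some used $j_0\in V$ has no used predecessor. Let $i$ use $j_0$. By \eqref{support}, $j_0\in A$ and $a_i>0$, and \eqref{share} gives the formula for $v_i$. Since $c_i(j)=a_iz_j$, the inequality $u_i(j+1)\le v_i$ is \eqref{zbound}.

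Let $\sigma_k$ be the $k$th elementary symmetric polynomial in the $y_l$. Exactly $k$ opponents of $i$ leave with probability $a_i\sigma_k$. Taking $k=3$ and $k=m-1$ gives
\[
\frac{a_i\sigma_3}{m-3}+E_i\le u_i(R)\le v_i\le a_i+E_i ,
\]
so $\sigma_3\le m-3$. If $s$ of the $y_l$ have product $\Pi$, the inequality of arithmetic and geometric means gives $\sigma_3\ge\binom s3\Pi^{3/s}$. This proves the product bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Suppose that an equilibrium omits an object, and use the notation of Lemma \ref{pivot}. Put $Z=\sum_jz_j=\sum_{l\ne i}y_l$ and $\eta=E_i/a_i=\prod_{l\ne i}y_l$. The lemma gives
\[
\eta\le\left(\frac6{(m-1)(m-2)}\right)^{(m-1)/3}.
\]
So $\eta<0.4$ for $m\ge5$, and $N\eta\le m^{-3}$ for $m\ge15$ and $n\le m$. By \eqref{zbound},
\begin{equation}\label{zsimple}
z_j\le\one_B(j+1)+\eta
\end{equation}
for each arc $j\to j+1$, and $z_N=0$ in a chain. Therefore $Z\le b+N\eta$. For $n=3$ we have $Z=z_1<1.4$.

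\medskip\noindent\emph{Case 1: player $i$ uses $R$.}
Maclaurin's inequality \cite[Theorem 52]{HLP} states that $\sigma_k\le\binom{m-1}k(Z/(m-1))^k$. Since $\binom{m-1}k/(m-k)=\binom mk/m$, we get
\[
a_i\le v_i=u_i(R)\le a_i\sum_{k=0}^{m-1}\frac{\sigma_k}{m-k}\le\frac{a_i}m\left(1+\frac Z{m-1}\right)^m .
\]
It follows that
\[
Z\ge(m-1)(m^{1/m}-1)\ge\left(1-\frac1m\right)\left(\ln m+\frac{\ln^2m}{2m}\right).
\]
The right side exceeds $1.4$ for $m\ge5$, and exceeds $\ln m+1/(2m)$ for $m\ge15$. This contradicts the upper bounds on $Z$.

\medskip\noindent\emph{Case 2: player $i$ always leaves.}
Now $a_l=0$ for $l\ne i$, so \eqref{support} gives two rules:
\begin{enumerate}
\item[(a)] if $z_j>0$, then $j$ has a predecessor and $i$ uses it;
\item[(b)] if $i$ uses $j\in B$, then $z_{j-1}>0$.
\end{enumerate}
Suppose that $i$ uses $\nu$ objects. One of them has probability at least $1/\nu$, and it has a successor, since $N$ is omitted in a chain. Any other player earns at least $a_i/\nu$ from this successor. Also $v_i\ge a_i$, and $a_i=\prod_{l\ne i}(1+y_l)^{-1}\ge e^{-Z}$. Summing the shares gives
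\begin{equation}\label{leader}
m\le\nu e^Z .
\end{equation}

Assume first that $d$ is undefined. Rotating the labels of a wheel if necessary, we may assume that all even objects lie in $B$. If $i$ used an even object, we could apply (b) and (a) alternately forever. This would run off the start of a chain, or show that all of $V$ is used in a wheel. So $i$ uses only odd objects. Each has an even successor, so $\nu\le s$, where $s=\lfloor N/2\rfloor$. By (a), $z_{j-1}=0$ for each of the $s$ even objects $j$. Hence $Z\le b-s+N\eta$ by \eqref{zsimple}. As $se^{-s}\le e^{-1}$ and $N\eta<1$, inequality \eqref{leader} gives $m<e^b\le m$, a contradiction.

Assume now that $d$ is defined, and let $o\in V$ be omitted. Then $z_o=0$, and $z_{o+1}=0$ by (a). By the minimality of $d$, one of the two lists
\[
o+1,\ o+3,\ \dots,\ o+d-2\qquad\text{and}\qquad o+2,\ o+4,\ \dots,\ o+d-1
\]
contains no spoke. Both are empty if $d=1$. If $j\in B$ and $z_{j-1}=0$, then (b) and (a) give $z_{j+1}=0$. By induction, all $(d-1)/2$ members $j$ of the spoke-free list have $z_{j-1}=0$. Thus
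\[
Z\le b-\frac{d-1}2+N\eta\le\ln\frac mn+m^{-3}.
\]
Since $\nu\le n-2$, inequality \eqref{leader} gives $1\le(1-2/n)e^{1/m^3}$, which is false for $n\le m$.
\end{proof}

\section{The Rules Forced by Strong Playability}

We now turn to arbitrary games. Throughout this section, $3\le n\le m/3$, and $G$ is a strongly playable $(m,n)$-RPS with $D_1<\binom m3$. Put $R=o_1$, and let $V$ be the set of the other $N=n-1$ objects. A multiset with between $3$ and $m-3$ copies of $R$ has weight at least $\binom m3$. Hence
\begin{equation}\label{deep}
R\text{ wins whenever it is chosen by between $3$ and $m-3$ players.}
\end{equation}

Define the spokes $A$ to be the objects $j\in V$ that win $R^{m-1}j$. There is at least one, since $R^m$ is not an equilibrium. For distinct $h,j\in V$, draw an arc $h\to j$ if $j$ wins $R^{m-2}hj$. Then
\begin{equation}\label{count}
D_1\ge m|A|+m(m-1)\cdot(\text{number of arcs}),
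\end{equation}
with equality exactly when $R$ wins all other multisets that contain it. As before, let $B=V\setminus A$ and $b=|B|$.

\begin{lem}[The Shape of the Arcs]\label{shape}\leavevmode
\begin{enumerate}
\item $R$ wins $R^{m-2}j^2$ for every $j\in V$.
\item Every object of $V$ can be reached along arcs from every spoke.
\item If there are at most $N$ arcs, then $V$ can be labeled so that $1\in A$ and the arcs are $1\to2\to\dots\to N$, together with at most one arc out of $N$. Unless $N\to1$ is an arc, $A=\{1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $j$ wins $R^{m-2}j^2$, and consider the profile $R^{m-3}j^3$. A player who switches from $j$ to $R$ loses. By \eqref{deep}, so does a player who switches to any object of $V$. This profile is then an equilibrium that omits an object, which proves (1).

For $j\in V$, let $I(j)$ consist of the objects $h$ with $h\to j$, together with $R$ if $j$ is a spoke. Take a proper subset $T\subset V$ containing a spoke $a$. Let $m-2$ \emph{passive} players always choose $R$. Let the other two play a symmetric equilibrium $x$ of the resulting two-player game, restricted to $T\cup\{R\}$. Write $v$ for their equilibrium share, and put $r=x(R)$. Either of them would earn $x(I(j))$ from $j\in V$. We claim that
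\begin{equation}\label{invade}
x(I(j))>v\quad\text{for some }j\in V\setminus T .
\end{equation}

Suppose not. Then neither active player can gain in the full game. By \eqref{deep}, a passive player earns at most $2r\,x(I(j))\le2rv$ from any $j\in V$. If $r>0$, then $v$ is the share from $R$, so $r\le x(I(a))\le v\le1/(m-1)$. In all cases, then, $2rv\le2/(m-1)^2$. By (1), a passive player wins with $R$ whenever the two active players agree, and so earns at least
\[
\frac1m\sum_ox(o)^2\ge\frac1{mn}\ge\frac2{(m-1)^2}.
\]
The profile is therefore an equilibrium that omits $V\setminus T$. This contradiction proves \eqref{invade}.

For (2), let $T$ be the set reachable from a spoke $a$, and suppose $T\ne V$. Every $j\in V\setminus T$ has $x(I(j))\le r\le x(I(a))\le v$, contrary to \eqref{invade}.

Next, $I(j)\not\subseteq I(j')$ for distinct $j,j'\in V$. Otherwise $T=V\setminus\{j\}$ contains a spoke, and $x(I(j))\le x(I(j'))\le v$ contradicts \eqref{invade}.

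For (3), note that by (2), an object with no incoming arc must be the only spoke. Suppose that $h\to j$ and $h\to j'$ with $j\ne j'$. If both $j$ and $j'$ have just one incoming arc, then $I(j)$ and $I(j')$ are each $\{h\}$ or $\{h,R\}$, so one contains the other. If instead $j'$, say, has more than one, then the bound on the number of arcs forces some object to have none, and $j$ to have exactly one. Then $j$ is not a spoke, and $I(j)=\{h\}\subseteq I(j')$. Both cases are impossible, so each object has at most one outgoing arc.

By (2), following the arcs from a spoke now gives the required labeling. Unless $N\to1$, object $1$ has no incoming arc, and is the only spoke.
\end{proof}

Two active players were enough to find the shape of the arcs. To show that admissibility is necessary, we need equilibria in which nearly all players are active.

\begin{lem}[Admissibility is Necessary]\label{crowd}
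Let $m,n,\varepsilon$ be as in Theorem \ref{wheel}, and suppose that $G$ has at most $N$ arcs. Then its arcs and spokes are those of an admissible wheel.
\end{lem}

\begin{proof}
Label $V$ as in Lemma \ref{shape}. For each admissibility condition that fails, we build an equilibrium that omits object $N$. All $o(1)$ terms refer to $m\to\infty$, and are uniform in the other data.

In both constructions, four passive players always choose $R$. At least three copies of $R$ remain after any deviation. By \eqref{deep} and Lemma \ref{shape}(1), all winners are then given by the three rules of Definition \ref{cw}.

Let $\lambda$ be $\ln m$ or $\ln(m/n)$, so that $\ln(3\ln m)\le\lambda\le\ln m$. Suppose that we have a set
\[
C\subseteq\{1\le j\le N-1: j+1\in B\}\qquad\text{with}\qquad|C|>\lambda .
\]
The interval $[\lambda-\varepsilon,\lambda+\varepsilon]$ contains no integer. For $Z$ in this interval, put $z_j=1$ on the $\lfloor\lambda\rfloor$ smallest elements of $C$, put $z_j=Z-\lfloor\lambda\rfloor$ on the next, and put $z_j=0$ elsewhere. In particular, $z_0=z_N=0$. Then
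\[
f_j:=\one_A(j)+z_{j-1}\le1\qquad\text{for all }j\in V .
\]

Set $K=m-5$. A \emph{crowd} player chooses $R$ with probability $r=(1+Z/K)^{-1}$, and $j$ with probability $rz_j/K$. We have $r=1-o(1)$ and $r^K=(1+o(1))e^{-Z}$. A player who faces $K$ crowd players and the four passive ones earns $r^Kf_j$ from $j$.

A player who faces at least $K-1$ crowd players earns $(1+o(1))/m$ from $R$, whatever the remaining non-passive players do. For the lower bound, at least three crowd players leave with probability $1-o(1)$, because $Z\to\infty$. For the upper bound, a binomial variable $X$ with parameters $K-1$ and $r$ satisfies $\mathbb E[1/(1+X)]\le1/(Kr)$.

\medskip\noindent\emph{The first condition.}
Suppose $b>\ln m$. Take $\lambda=\ln m$ and $C=\{1\le j\le N-1:j+1\in B\}$, which has $b$ elements. Let all $K+1$ non-passive players be crowd players. If $z_j>0$, then either $j\in A$, or $j-1$ is an earlier element of $C$. In both cases $f_j=1$. So the objects that a crowd player uses in $V$ are the best in $V$, and earn $r^K$.

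As $Z$ crosses its interval, $r^K$ goes from $(e^\varepsilon+o(1))/m$ to $(e^{-\varepsilon}+o(1))/m$. By continuity, we can choose $Z$ so that $v=r^K$ is also a crowd player's share from $R$.

A passive player earns at most $r^{K+1}(K+1)/K=rv(1+1/K)$ from an object of $V$. Conditioning on whether one fixed crowd player leaves shows that the passive player's share from $R$ is
\[
rv+(1-r)(1+o(1))v=rv\left(1+(1+o(1))\frac ZK\right),
\]
which is larger. We have an equilibrium that omits $N$, a contradiction.

Thus $b\le\ln m<N-1$. So there are at least two spokes, and Lemma \ref{shape}(3) shows that $N\to1$ is an arc. The arcs and spokes are those of a wheel.

\medskip\noindent\emph{The second condition.}
Suppose that $d$ is defined and that $b-(d-1)/2>\lambda=\ln(m/n)$. Rotate the labels so that $1$ and $1+d$ are spokes. By minimality, $2,4,\dots,d-1\in B$. Take
\[
C=\{1\le j\le N-1:j+1\in B\}\setminus\{1,3,\dots,d-2\},
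\]
which has $b-(d-1)/2$ elements. The set $J=\{1\le j\le N-1:f_j=1\}$ does not depend on $Z$ in its interval. Since $b\le\ln m$,
\[
|J|\ge N-b+\lfloor\lambda\rfloor-1\ge N-\ln n-2 .
\]
As $n>\ln m$, this gives $|J|=(1+o(1))n$.

We claim that $z_j>0$ implies $j-1\in J$. Indeed, $j\in C$, so $j$ is none of $1,3,\dots,d$. If $j-1$ is a spoke, the claim holds. Otherwise $j\ge3$ and $j-2\in C$, so $z_{j-2}=1$ and $f_{j-1}=1$.

Use $K$ crowd players and one \emph{leader}, who chooses uniformly from $J$. For the leader, the objects of $J$ are the best in $V$. They earn $r^K\ge(e^{-\varepsilon}-o(1))n/m$, which is more than $R$ earns.

A crowd player earns $v=r^{K-1}/|J|$ from each object whose predecessor is in $J$, and $0$ from the other objects of $V$. By the claim, every object that the crowd uses in $V$ earns $v$. Since $v=(1+o(1))e^{\lambda-Z}/m$, we can again choose $Z$ so that $R$ earns exactly $v$.

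Finally, a passive player earns at most $r^K/|J|=rv$ from an object of $V$. From $R$, the passive player earns at least $rv$, by conditioning on one fixed crowd player choosing $R$. This is an equilibrium that omits $N$, a contradiction.
\end{proof}

\section{Ranked Chains and Wheels are Maximally Imbalanced}

We first optimize the positions of the spokes.

\begin{lem}[The Fewest Spokes]\label{spokes}
Under the hypotheses of Theorem \ref{wheel}, the largest value of $b$ among admissible wheels is $b^*$.
\end{lem}

\begin{proof}
We have $q\le p<N-1$. Every wheel with $b=q$ is admissible, and every admissible wheel has $b\le p$.

Suppose that an admissible wheel has $b>q$. Then $d$ is undefined or exceeds $1$, so each of the $N-b$ cyclic gaps between consecutive spokes is at least $2$. If $N$ is even, this gives $N\le2b\le2p$, that is, $n\le2p+1$. If $N$ is odd, then one gap is odd, and hence at least $d$. So $N\ge d+2(N-b-1)$, which rearranges to
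\[
\frac{N-1}2\le b-\frac{d-1}2\le q .
\]
This says that $n\le2q+2$.

Conversely, in either of these two cases, take $A=\{1,3,\dots,2(N-p)-1\}$, so that $b=p$. If $N$ is even, $d$ is undefined. If $N$ is odd, the only odd gap is $d=2p+2-N$, and $b-(d-1)/2=(N-1)/2\le q$. So this wheel is admissible.
\end{proof}

\begin{proof}[Proof of Theorems \ref{chain} and \ref{wheel}]
Let $D^*$ be the claimed minimum of $D_1$. In both theorems we may assume $m\ge100$, and we have $n\le m/(3\ln m)$. Hence
\[
D^*<nm^2<\frac{m^3}{13}<\binom m3,\qquad n^m\ge e^{m/n}(n-1)^m\ge m^3(n-1)^m .
\]
Put $M=(n-1)^m+D^*$. Then $M\le2(n-1)^m$, and so
\begin{equation}\label{big}
n^m>5MD^* .
\end{equation}

Call a game a \emph{candidate} if it is a chain, in the case of Theorem \ref{chain}, or an admissible wheel with $b=b^*$, in the case of Theorem \ref{wheel}. A chain has $b=n-2$, so all candidates are strongly playable by Theorem \ref{suff}. In a candidate, the objects of $V$ have total score $M$. By \eqref{big}, $R$ has the top score, and $D_1=D^*$.

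Let $G$ be strongly playable with $D_1\le D^*$. In the chain case, there is at least one spoke, and there are at least $N-1$ arcs by Lemma \ref{shape}(2). So \eqref{count} is an equality with exactly these numbers, and Lemma \ref{shape}(3) shows that $G$ is a chain. In the wheel case, $D^*\le Nm^2<(N+1)m(m-1)$, so there are at most $N$ arcs. Lemmas \ref{crowd} and \ref{spokes} turn \eqref{count} into
\[
D_1\ge Nm^2-mb\ge D^* .
\]
Equality holds throughout, so $G$ is again a candidate. This proves the statements about $D_1$.

For the variance, let $G^*$ be a ranked candidate. Its scores strictly decrease along its ranking, and they are the same for all ranked candidates. Its upset number $D_k^*$ is the sum of the $n-k$ smallest values of $t$. In particular, $D_k^*\le D^*$.

If $G$ is any candidate, it has the same multiset of values of $t$. Its number $D_k$ equals $\sum_{l>k}t(o_l)$ plus the contribution of outcomes without $R$. Hence $D_k\ge D_k^*$ for every $k$, with equality for all $k$ only if $G$ is ranked. By \eqref{abel}, an unranked candidate has strictly smaller variance than $G^*$.

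If $G$ is strongly playable but not a candidate, then $\delta=D_1-D^*\ge1$. In \eqref{abel}, the sequence $s_k$ is non-increasing, with
\[
s_1-s_2\ge w_1^*-w_2^*\ge n^m-2M,\qquad s_2\le2M+\delta .
\]
Using $D_k-D_k^*\ge-D^*$ for $k\ge2$, we obtain
\[
\sum_k(w_k^*)^2-\sum_kw_k^2\ge\delta(n^m-2M)-D^*(2M+\delta)\ge\delta(n^m-5MD^*).
\]
This is positive by \eqref{big}.
\end{proof}

When there are many more objects than players, the terms $E_i(j)$ in \eqref{share} can no longer be treated as errors. A suitable ranking keeps them under control.

\begin{thm}[Any Number of Objects]\label{alln}
Let $m\ge8$ and $n\ge5$. Every strongly playable $(m,n)$-RPS has $D_k\ge m\min(k,n-k)$ for all $k$. Some strongly playable ranked wheel has $D_k=m^2(n-k)$ for all $k$. Consequently, the largest value of $UI_v$ among strongly playable games falls short of its value for the transitive game by $\Theta_m(n^{1-m})$.
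\end{thm}

\begin{proof}
Each multiset counted by $D_k$ has weight at least $m$. Suppose that there are fewer than $\min(k,n-k)$ of them. Then some $o\in\{o_{k+1},\dots,o_n\}$ wins none of them. Also, some $o'\in\{o_1,\dots,o_k\}$ is, in none of them, the only object from $\{o_1,\dots,o_k\}$. Whenever a player wins with $o$, no opponent has chosen one of $o_1,\dots,o_k$, so the player would win alone with $o'$. Any equilibrium of the game without $o$ is then an equilibrium of the full game. This proves the lower bound.

Take the wheel with $A=V$, ranked in the order $1,N,2,N-1,3,\dots$. Let $\pi(j)$ be the position of $j$ in this order, so that $|\pi(j+1)-\pi(j)|\le2$ for all $j$. Each $j\in V$ has $t(j)=m^2$. The first two transitive scores differ by at least $m(m-1)(n-2)^{m-2}>nm^2$, so $R$ still has the top score. Hence $D_k=m^2(n-k)$.

Suppose that an equilibrium omits an object, and apply Lemma \ref{pivot}. The product of any $m-2$ of the $y_l$ is at most
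\[
\left(\frac6{(m-2)(m-4)}\right)^{(m-2)/3}\le\frac1{16}.
\]
For each integer $s$, let $Y_s$ be the sum of the $z_j$ with $\pi(j_0)\le\pi(j)\le s$. When all opponents of $i$ leave, $j_0$ can earn more than $j+1$ only if some opponent chooses an object with position in $[\pi(j_0),\pi(j+1)]$. Summing over that opponent gives
\[
E_i(j_0)-E_i(j+1)\le\frac{a_i}{16}\,Y_{\pi(j+1)} .
\]
Since $B$ is empty, \eqref{zbound} yields $z_j\le Y_{\pi(j)+2}/16$ for every $j$.

If $Y$ is not identically zero, choose $s$ to maximize $2^{-s}Y_s$. Then $Y_s>0$ and
\[
\frac{Y_s}2\le Y_s-Y_{s-1}\le\frac{Y_{s+2}}{16}\le\frac{Y_s}4,
\]
which is impossible. So $Y$ vanishes, and every $z_j$ is zero. Then $a_i=1$ and $v_i=1$, which contradicts Lemma \ref{positive}. The wheel is therefore strongly playable.

Finally, apply \eqref{abel} with $G^*$ transitive. For our wheel, the right side is at most $nm^2s_1\le2m^3n^m$. For any strongly playable game, $s_k-s_{k+1}\ge w_k^*-w_{k+1}^*\ge(n-k-1)^{m-2}$. The terms with $n/4\le k\le n/2$ then contribute $\Omega_m(n^m)$. Multiplying by $n^{1-2m}$ finishes the proof.
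\end{proof}

\section{The Forms of Imbalance Have No Common Maximizer for Many Players}

It remains to compare $UI_v$ with the other forms of imbalance. All optima in this section are taken over strongly playable $(m,n)$-RPS games.

\begin{thm}[Agreement Only in the Limit]\label{forms}
Fix $n\ge3$ and $0<\alpha<1$.
\begin{enumerate}
\item As $m\to\infty$, every ranked chain is within $m^{-(1-o(1))m}$ of the maximum of $N_t$. Its Nash entropy $N_e$, and the minimum of $N_e$, are both $(1+o(1))\ln^2m$.
\item For all sufficiently large $m$, no game maximizes both $UI_v$ and $N_t$, and no game maximizes both $UI_v$ and $UI_{t_\alpha}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Bounds for all games.}
Put $\rho=m^{-1/(m-1)}$, so that $1-\rho\sim(\ln m)/m$. Let $H$ be the binary entropy function. In a strongly playable game, no profile $o^m$ is an equilibrium, so some object wins alone against $o^{m-1}$. A symmetric equilibrium $x$ gives everyone the share $1/m$, so $x(o)\le\rho$ for every $o$. Thus $(\rho,1-\rho,0,\dots,0)$ majorizes $x$, and
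\begin{equation}\label{universal}
N_t\le\rho^m+(1-\rho)^m,\qquad N_e\ge mH(\rho)=(1+o(1))\ln^2m .
\end{equation}

\medskip\noindent\emph{Proof of (1).}
Let $G$ be a ranked chain. In a symmetric equilibrium every object is used, and so earns $1/m$. Object $1$ wins only against opponents who all choose $R$ or all choose $1$. With $r=x(R)$, this gives
\begin{equation}\label{sym}
r^{m-1}+\frac{x(1)^{m-1}}m=\frac1m .
\end{equation}
The share from $R$ is at least $x(1)^{m-1}$, so $x(1)^{m-1}\le1/m$. Hence $r^{m-1}\sim1/m$ and $1-r\sim(\ln m)/m$. It follows that
\[
x(1)^{m-1}\le(1-r)^{m-1}=m^{-(1-o(1))m}.
\]
By \eqref{sym}, $r^m\ge\rho^m-m^{-(1-o(1))m}$. Together with \eqref{universal}, this proves the claim about $N_t$.

Now take any equilibrium of $G$, and use the notation of Section \ref{secsuff}. Some player $i$ uses object $1$. Put $\Lambda=\sum_{l\ne i}(1-r_l)$. We have $v_i\le a_i+E_i/m\le a_i+v_i/m$, so $v_i\le2a_i\le2e^{-\Lambda}$. If $\Lambda>\ln(4m)$, then for large $m$, Chebyshev's inequality shows that at least three opponents leave with probability at least $1/2$. Then $u_i(R)\ge1/(2m)>v_i$, which is impossible. So $\Lambda\le\ln(4m)$. By concavity, the total entropy is at most
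\[
\ln n+(m-1)H\!\left(\frac\Lambda{m-1}\right)+\Lambda\ln n\le(1+o(1))\ln^2m .
\]

\medskip\noindent\emph{Proof of (2) for ties.}
By Theorem \ref{chain}, it is enough to improve on each ranked chain $G$. Consider the multiset with two copies of every object of $V$ and $m-2N$ copies of $R$. Form $G'$ from $G$ by awarding this multiset to object $2$. It cannot arise from a profile that omits an object, even after one deviation. So $G'$ is also strongly playable.

Equation \eqref{sym}, and the estimates that follow it, hold for the symmetric equilibria of both games. Put $z_j=(m-1)x(j)/r$, so that $\sum_jz_j\sim\ln m$. In $G$, object $j+1$ earns
\[
\frac1m=r^{m-1}z_j+O\bigl((1-r)^{m-1}\bigr).
\]
Hence $z_j=1+o(1)$ for $j<N$, and $z_N\to\infty$. In $G'$ the equations are the same, except that the one for object $2$ becomes
\[
z_1+\bigl(2^{-N}+o(1)\bigr)\,z_2^{-1}\prod_{j=1}^Nz_j^2=1+o(1).
\]
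Again $z_1\le1+o(1)$, so $z_N\to\infty$. This equation then forces $z_1\to0$.

Let $x$ and $x'$ be any symmetric equilibria of $G$ and $G'$. For $1\le s<N$, the $s$ smallest entries of $x$ sum to $(s+o(1))/m$, while those of $x'$ sum to $(s-1+o(1))/m$. Also $x'(1)<x(1)$, so $x'(R)>x(R)$ by \eqref{sym}. Thus $x'$ majorizes $x$ and is not a rearrangement of it. Strict convexity gives $\sum_ox'(o)^m>\sum_ox(o)^m$, and so $N_t(G')>N_t(G)$.

\medskip\noindent\emph{Proof of (2) for the Theil imbalance.}
Put $\theta_k=(w_k-w_n)/(n^m-nw_n)$. These numbers are nonnegative and sum to $1$, and $F_k=\alpha+(1-\alpha)n\theta_k$. So $UI_{t_\alpha}=\sum_kg(\theta_k)$, for a smooth and strictly convex function $g$ on $[0,1]$ that does not depend on $m$. As $\theta_1\to1$,
\[
UI_{t_\alpha}=g(1)+(n-1)g(0)-\bigl(g'(1)-g'(0)+o(1)\bigr)(1-\theta_1).
\]
A ranked chain has $1-\theta_1\sim(1-1/n)^m$.

Compare it with a chain in which each multiset without $R$ is won by a most frequent member. This chain is strongly playable by Theorem \ref{suff}. The most frequent member is unique in all but a vanishing fraction of the outcomes without $R$. So every object of $V$ has score $(1+o(1))(n-1)^{m-1}$, and $1-\theta_1=o\bigl((1-1/n)^m\bigr)$. For large $m$, this chain has the larger Theil imbalance.
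\end{proof}

In the last comparison, the scores of the ranked chain majorize those of the other chain. Thus $UI_{t_\alpha}$ is not monotone under majorization, although \cite{M2} places it in the Schur-uniform class. The reason is that its normalization depends on the lowest score.

\end{document}
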